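# Voltage Regulation of Current-Limited Grid-Forming Inverters Compared with Hindsight: A Two-Thirds Law for Circular Limits and a Linear Law for Polygonal Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**—A grid-forming inverter with a hard current limit cannot always follow its voltage reference. This paper asks how close it can stay, compared with the residual error $\rho$ attainable for the same reference and limit when the grid voltage is known in advance. The setting is one LC-filtered inverter with unconstrained terminal voltage and saturated droop filters, connected through an RL line to an arbitrary grid voltage of amplitude at most $V$. For the usual circular limit, the smallest asymptotic error that a causal controller can guarantee is of order $\min\{V\rho,\rho^{2/3}\}$. This holds for $V$ above and $\rho$ below explicit thresholds, with constants that depend on the circuit and the droop. Among compact convex limits with interior, an amplitude-independent guarantee proportional to $\rho$ exists exactly for polygons, such as the hexagon of per-phase limits. For a fixed circuit, the best factor is of the order of the number of sides. Explicit controllers that need only bounds on the line parameters achieve these orders in the high-gain limit. For disks and polygons, a deadzone-adapted version needs no line information and reaches any assigned residual above the upper bounds. The orders are sharp, but the constants are conservative.

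**Index Terms**—Grid-forming inverters, current limiting, fundamental limitations, competitive analysis, pursuit–evasion.

## I. Introduction

A grid-forming (GFM) inverter is expected to impose a voltage waveform at its point of common coupling (PCC), although its semiconductors tolerate little more than rated current. The conflict between these requirements has produced many limiting schemes [2], including reference saturation [3], safety filters [4], and constraint-aware voltage control [5].

Rathnayake and Geng [1] treat both requirements for an unknown line and an arbitrary bounded grid voltage. Using deadzone-adapted disturbance suppression (DADS) [6], they make the residual voltage error assignable, independently of the disturbance amplitude. They then confine the current to a disk with a safety filter. Their voltage guarantee concerns the unfiltered loop, and their bound on the adaptive gains assumes that the filter eventually stays off. They attribute the voltage error during limiting to an inherent tradeoff, which they do not quantify.

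Optimal operation at the limit has been studied in quasi-static models. The works [7], [8] maximize voltage support, and [9] proves convergence to an optimal current-limited operating point. There the optimum is an equilibrium, which a controller can find over time. The situation changes for the disturbance class of [1]. The filter capacitor stores charge, and the best use of that charge depends on what the grid does next.

This raises the question studied here: *which residuals remain assignable under the current limit?* No controller can beat the residual attainable in hindsight. We determine how much more must be conceded because the future is unknown.

The closest mathematical work is Rote's pursuit game [10], in which the evader's position is observed with bounded error. Under equal Euclidean speed limits, the evader can make the distance grow like $t^{1/3}$. Under polyhedral limits, the pursuer can keep it bounded. The Euclidean game also appeared as Problem 3 of the 2017 International Mathematical Olympiad, and [11] treats relative errors.

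In our setting, the PCC voltage is the pursuer, the trajectory chosen in hindsight is the evader, and the reference is the imprecise observation. The contrast between round and polygonal constraints is due to Rote, and the two-way bluff in Lemma 3 comes from his game. That game has integrator dynamics, with no resonant line and no counterpart of the grid-voltage amplitude. To our knowledge, the following contributions are new.

*1) Voltage guarantees during persistent limiting (Theorem 1):* A circular limiter preceded by a phase lead keeps the error below an explicit function of the hindsight residual. The lead must be slow relative to the line. Nothing is assumed about how often or how long the limit acts.

*2) A sharp law for the circular limit (Theorem 2):* Within explicit ranges of the hindsight residual $\rho$ and the amplitude $V$, the optimal guarantee is of order $\min\{V\rho,\rho^{2/3}\}$. The lower bound covers all deterministic causal controllers, even those that know the line and measure the grid voltage.

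*3) The role of the shape of the limit (Theorems 3 and 4):* For a fixed circuit and unrestricted amplitude, an $N$-sided convex limit costs a factor of order $N$ over hindsight. No other compact convex limit with interior admits a finite factor, and none has a worse exponent than the disk.

*4) Assignable regulation without network knowledge (Theorem 5):* For disks and polygons, one adaptive controller reaches an assigned residual on every line for which that residual exceeds our upper bound.

**Notation.** The plane is identified with $\mathbb C$, with $\langle a,b\rangle=\operatorname{Re}(\bar ab)$ and closed unit disk $\mathbb D$. Projection onto a closed convex set $S$ is $\Pi_S$. For a signal $x$, $\|x\|_\infty$ is the essential supremum of $|x|$, and $\|x\|_a$ is its essential limit superior as $t\to\infty$. Relations involving measurable signals hold almost everywhere.

Section II states the problem. Section III treats the circular limit, and Section IV treats other limits and unknown networks. Section V evaluates the bounds, Section VI contains the proofs, and Section VII concludes.

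## II. Modeling and Problem Statement

### A. Circuit Dynamics and Droop Relationships

We use the model of [1] in the stationary frame, with time measured in units of the inverse base frequency:

$$C\dot v_c=i_t-i_g,\qquad L\dot i_g=v_c-v_g-Ri_g, \tag{1}$$

$$L_f\dot i_t=v_t-v_c-R_fi_t. \tag{2}$$

Here $v_t,v_c,v_g$ are the terminal, PCC, and grid voltages, and $i_t,i_g$ are the terminal and grid currents. All circuit parameters are positive. Hence (1) is an exponentially stable linear system with inputs $i_t$ and $v_g$.

The powers $p+jq=v_c\bar i_g$ are saturated at levels $\overline P,\overline Q$ and passed through stable second-order low-pass filters with outputs $p_1,q_1$. The droop reference and the voltage error are

$$r=\big(V_0+K_Q(Q_0-q_1)\big)e^{j\vartheta},\quad \dot\vartheta=\omega_0+K_P(P_0-p_1),\quad e=v_c-r. \tag{3}$$

**Assumption 1.** The grid voltage is measurable and bounded, $\overline P$ and $\overline Q$ are finite, and $v_t$ is unconstrained. The current limit is $i_t\in U$, where $U\subset\mathbb C$ is compact and convex with nonempty interior. The initial state is fixed, with $i_t(0)\in U$.

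Write $I=\max_{u\in U}|u|$. The limit of [1] is $U=I\mathbb D$. Limiting each of the three phase currents to $I_{\rm ph}$ gives the regular hexagon

$$U_{\rm hex}=\{u:\ |\langle u,e^{2\pi jl/3}\rangle|\le I_{\rm ph},\ l=0,1,2\}.$$

Because the filter inputs are saturated, $r,\dot r,\ddot r$ have bounds that do not depend on the control or on $v_g$. Fix $V_r$ such that $F:=r+RC\dot r+LC\ddot r$ always satisfies $|F|\le V_r$.

Let $\mathcal Lx$ denote the solution of $L\dot y+Ry=x$ with $y(0)=0$. The operator $\mathcal L$ has gain at most $1/R$ in both $\|\cdot\|_\infty$ and $\|\cdot\|_a$. Define the *demand* $w:=i_g+C\dot r-\mathcal Le$. Then (1) gives

$$C\dot e=i_t-w-\mathcal Le, \tag{4}$$

$$L\dot w+Rw=F-v_g. \tag{5}$$

Thus $w$ is the terminal current that exact tracking of $r$ would require.

### B. The Hindsight Residual

**Definition 1** (*Safe causal controller*). A safe causal controller assigns to each bounded $v_g$ a measurable current $i_t:\mathbb R_+\to U$, such that $i_t$ on $[0,T]$ depends only on $v_g$ on $[0,T]$.

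Every well-posed deterministic feedback that enforces the limit is of this kind, including the safety-filtered controllers of [1].

**Definition 2** (*Hindsight residual*). Consider a closed-loop trajectory with grid voltage $v_g$ and reference $r$. Apply any measurable $i^*:\mathbb R_+\to U$ to (1), with the same $v_g$ and initial state, and let $e^*=v_c^*-r$. The hindsight residual is $\rho_h:=\inf_{i^*}\|e^*\|_a$.

Each such pair satisfies $C\dot e^*=i^*-w-\mathcal Le^*$, with the same $w$ as in (4). Taking $i^*=i_t$ shows that $\rho_h\le\|e\|_a$.

**Definition 3** (*Optimal guarantee*). For $\rho>0$ and $V\in(0,\infty]$, let

$$E_U(\rho,V):=\inf\ \sup\big\{\|e\|_a:\ v_g\text{ bounded},\ \|v_g\|_\infty\le V,\ \rho_h\le\rho\big\},$$

where the infimum is over all safe causal controllers.

The case $V=\infty$ asks for an amplitude-independent guarantee, as in [1].

**Remark 1.** The benchmark tracks the reference that the closed loop actually generated. If $K_P=K_Q=0$, that reference is a fixed sinusoid and $\rho_h$ does not depend on the controller. All results hold for arbitrary droop gains. They concern voltage formation, and no claim is made about synchronization.

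## III. Voltage Regulation under the Circular Limit

### A. Control Laws

Given $\lambda,k>0$ and a locally Lipschitz limiter $\kappa:\mathbb C\to U$, consider

$$\dot\zeta=\lambda(e-2\zeta),\qquad m=e-\zeta, \tag{6}$$

$$v_t=v_c+R_fi_t+kL_f\big(\kappa(m)-i_t\big). \tag{7}$$

The filter (6) is the phase lead $(s+\lambda)/(s+2\lambda)$. It supplies damping at high frequencies, where the conductance of the line vanishes.

Under (7), $\dot i_t=k(\kappa(m)-i_t)$. Thus $i_t(t)$ is a weighted average of points of $U$ and stays in $U$. Since (1) and all filters are stable, the solution is unique and global, and every state except the angle $\vartheta$ is bounded.

**Assumption 2.** $\lambda\le\lambda_0:=\tfrac12\min\{R/L,\ 1/(RC)\}$.

Meeting this assumption requires only a lower bound on $R/L$ and an upper bound on $R$. We write

$$\chi=(\lambda RC)^{-1/2}\ge\sqrt2,\qquad \chi_0=(\lambda_0RC)^{-1/2},\qquad \delta_k=\frac{I}{kC}.$$

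### B. Performance Guarantees and Their Optimality

The first result holds for all hindsight residuals and amplitudes with a single tuning.

**Theorem 1** (*Performance under the circular limit*). *Let Assumptions 1 and 2 hold with $U=I\mathbb D$. Apply (6), (7) with $\kappa(m)=\Pi_U(-kCm)$. Then*

$$\|e\|_a\le14\chi\big(RI(\rho_h+\delta_k)^2\big)^{1/3}+13\chi\rho_h+21\chi^2\delta_k. \tag{8}$$

*Suppose also that $\|v_g\|_\infty\le V$ with $0<V<\infty$, and put $\Lambda=3(V+V_r)/L$. If $32C\Lambda\rho_h<I^2$, then*

$$\|e\|_a\le\chi^2\Big(37+\frac{30RC\Lambda}{I}\Big)\rho_h+10\chi\sqrt{RI\delta_k}+6\chi^2\delta_k. \tag{9}$$

The proof is in Section VI-B. The effect of $\delta_k$ disappears as $k\to\infty$. What remains cannot be improved in order by any controller.

**Theorem 2** (*Two-thirds law*). *Let Assumption 1 hold with $U=I\mathbb D$, and put $V_*=V_r+2RI$. There are $c_1,c_2>0$, depending only on $R,L,C,I,V_r$, such that*

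$$c_1\min\{V\rho,\rho^{2/3}\}\le E_U(\rho,V)\le c_2\min\{V\rho,\rho^{2/3}\} \tag{10}$$

*for all $\rho\in(0,RI]$ and $V\in[V_*,\infty]$. Moreover, for $\rho<RI$, the value $E=E_U(\rho,\infty)$ satisfies*

$$\rho\,(RI-\rho)\le2E\sqrt{(RI+E)^2-(RI-\rho)^2}. \tag{11}$$

*As $\rho\to0$,*

$$\tfrac12-o(1)\le\frac{E_U(\rho,\infty)}{(RI\rho^2)^{1/3}}\le14\chi_0+o(1). \tag{12}$$

The proof is in Section VI-C.

**Remark 2.** To guarantee a small residual $\varepsilon$ at every amplitude, it is not enough that $\varepsilon$, or any fixed fraction of it, be attainable within the limit. The hindsight residual must be of order $\varepsilon^{3/2}$.

**Remark 3.** The lower bound in (10) uses a demand slightly above the limit whose phase makes small steps. A controller that knows the sign of the next step can precharge the capacitor toward that side and so cover the overload. A causal controller can be made to miss at every step.

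## IV. General Current Limits and Unknown Networks

### A. Polygonal Limits

Let $\mathcal P\subset U$ be a convex polygon with $N\ge3$ sides, and fix $\nu>0$. For each direction parallel to a side of $\mathcal P$ or of $U_{\rm hex}$, take one segment of length $5\nu$ centered at the origin. Let $S$ be the Minkowski sum of these segments, with vertices $s_l$.

Every direction perpendicular to a side of $\mathcal P$ is normal to a side of $S$. Hence a single vertex $u_l$ of $\mathcal P$ minimizes $\langle g,\cdot\rangle$ over $\mathcal P$ for all $g$ in the normal cone of $S$ at $s_l$. Define

$$\kappa(m)=\frac{\sum_l\alpha_lu_l}{\sum_l\alpha_l},\qquad \alpha_l=\max\Big\{\nu^2+\min_{l'}|m-s_{l'}|^2-|m-s_l|^2,\ 0\Big\}. \tag{13}$$

The denominator is at least $\nu^2$, so $\kappa$ is locally Lipschitz.

For $\mathcal P=U_{\rm hex}$, the rule is simple away from ties. The phase with the lowest filtered voltage error receives $+I_{\rm ph}$, and the phase with the highest receives $-I_{\rm ph}$.

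**Theorem 3** (*Performance with a polygonal limiter*). *Let Assumptions 1 and 2 hold, and let $\mathcal P\subset U\subset\mathcal P+\eta\mathbb D$. Apply (6), (7), (13). If $\frac32(\rho_h+\delta_k)<\nu$, then*

$$\|e\|_a\le41\chi N\nu+5\chi^2R\eta+6\chi^2\delta_k. \tag{14}$$

*If $\mathcal P=U=U_{\rm hex}$, then, with no restriction on $\rho_h$,*

$$\|e\|_a\le41\chi\max\{\nu,\tfrac32(\rho_h+\delta_k)\}+6\chi^2\delta_k. \tag{15}$$

The proof is in Section VI-D. The next result shows that both the polygonal shape and the factor $N$ are necessary.

**Theorem 4** (*Only polygons give a linear law*). *Let Assumption 1 hold.*

*(i) If $U$ is a polygon with $N$ sides, then*

$$\frac N\pi\le\liminf_{\rho\to0}\frac{E_U(\rho,\infty)}{\rho}\le\sup_{\rho>0}\frac{E_U(\rho,\infty)}{\rho}\le62\chi_0N.$$

*(ii) If $U$ is not a polygon, then $E_U(\rho,\infty)/\rho\to\infty$ and $E_U(\rho,\infty)=O(\rho^{2/3})$ as $\rho\to0$.*

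The proof is in Section VI-E.

### B. Deadzone-Adapted Control

Assumption 2 can be removed by combining the deadzone of [1], [6] with Mårtensson's search through a countable family of controllers [12].

Let $U$ be a disk $I\mathbb D$ or a polygon. A *design* is a triple $(\lambda,k,\kappa)$ from Theorem 1, or from Theorem 3 with $\mathcal P=U$, in which $\lambda,k,\nu$ are arbitrary positive rationals. List the designs in a sequence, indexed by $l\ge0$, in which each occurs infinitely often.

Use design $l$ when a scalar state $z$ lies in $[l^2,l^2+2l]$, and interpolate $\lambda,k,\kappa$ linearly between these intervals. For an assigned residual $\varepsilon>0$ and a rate $\Gamma>0$, set

$$\dot z=\Gamma\max\{|e|-\varepsilon,0\},\qquad z(0)=0. \tag{16}$$

This controller does not depend on $R$, $L$, $V$, or $\rho_h$.

**Theorem 5** (*Assignable regulation without network knowledge*). *Let Assumption 1 hold. For all $R,L>0$, the adaptive closed loop has a unique global solution, and $i_t\in U$. Suppose that $\rho_h\le\rho$ for some $\rho>0$ and that one of the following holds:*

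- *$U$ is an $N$-gon and $62\chi_0N\rho<\varepsilon$;*
- *$U=I\mathbb D$, $\rho\le RI$, and $c_2\min\{V\rho,\rho^{2/3}\}<\varepsilon$, where $V=\max\{V_*,\|v_g\|_\infty\}$ and $c_2$ is the constant constructed in the proof of Theorem 2.*

*Then $z$ is bounded and $\|e\|_a\le\varepsilon$.*

The proof is in Section VI-F. By Theorems 2 and 4, for small $\rho$ these conditions can be relaxed only by constant factors, even with full knowledge of the line. No bound is claimed on the duration of the search, and $z$ may be unbounded when the conditions fail.

## V. Numerical Evaluation

This section evaluates the bounds and reports no simulations. The parameters of [1] are $C=0.3$, $R=0.2$, $L=0.8$, and $I=1.2$ p.u. They give $\lambda_0=0.125$ and $\chi_0\approx11.5$. With zero droop gains and $V_0=\omega_0=1$, one may take $V_*\approx1.24$.

Inequality (11) gives the following values for the circular limit.

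| Hindsight residual $\rho$ (p.u.) | $10^{-3}$ | $10^{-4}$ | $10^{-5}$ |
|---|---|---|---|
| $E_U(\rho,\infty)/\rho$ exceeds | 2.7 | 6.3 | 14 |

The other constants are conservative. The upper constant in (12) is about 162, and the coefficient of $\rho_h$ in (15) is about 710. The finite-amplitude construction improves on the bound $E_U\ge\rho$ only for $V$ above about 4100 p.u. The theorems therefore establish orders of growth. They do not show that per-phase limiting performs better at rated grid voltages.

## VI. Proofs

### A. Auxiliary Lemmas

A *lead output* of a signal $x$ is $x-\zeta_x$, where $\dot\zeta_x=\lambda(x-2\zeta_x)$ with any initial value. It satisfies $\|x-\zeta_x\|_a\le\frac32\|x\|_a$.

**Lemma 1** (*Comparison*). *Consider (6), (7) under Assumptions 1 and 2. Let $e^\circ$ be bounded and locally absolutely continuous, with lead output $m^\circ$. Suppose that, for large $t$,*

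$$C\dot e^\circ=i^\circ-w-\mathcal Le^\circ+\varpi,\qquad i^\circ\in U.$$

*Let $n_k$ be a lead output of $i_t/(kC)$, so that $\|n_k\|_a\le\frac32\delta_k$. For a compact convex set $S$ with $0\in S\subset s\mathbb D$, put*

$$\mu=m-m^\circ+n_k,\qquad g=\mu-\Pi_S\mu.$$

*If $\eta,f\ge0$ and $\langle g,\kappa(m)-i^\circ\rangle\le\eta|g|+f$ for large $t$, then*

$$\|e\|_a\le\|e^\circ\|_a+8\chi s+5\chi^2R(\eta+\|\varpi\|_a)+5\chi\sqrt{Rf}+6\chi^2\delta_k. \tag{17}$$

**Proof.** Set $d=e-e^\circ+i_t/(kC)$. By (4) and (7),

$$C\dot d=\Delta-\mathcal Ld,\qquad \Delta:=\kappa(m)-i^\circ-\varpi+\mathcal Li_t/(kC).$$

Fix $\eta_1>\eta+\|\varpi\|_a+\delta_k/R$. Then $\langle g,\Delta\rangle\le\eta_1|g|+f$ for large $t$.

By linearity, $\mu$ is a lead output of $d$. Put $\xi=d-\mu$, $Y=R\mathcal Ld$, $\beta=\lambda L/R$, and $\gamma=\lambda RC=\chi^{-2}$. Then $\beta,\gamma\le\frac12$, and

$$\frac\gamma\lambda\dot\mu=R\Delta-Y-\gamma(\mu-\xi),\qquad \frac1\lambda\dot\xi=\mu-\xi,\qquad \frac\beta\lambda\dot Y=\mu+\xi-Y.$$

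Consider the storage function

$$W=\frac\gamma2\big(|g|^2+|\xi|^2\big)+\frac12\Big(\beta|Y-\xi|^2+\beta^2|Y|^2+(1-\beta)|\xi|^2\Big).$$

The derivative of its second summand, divided by $\lambda$, is

$$\langle\mu,Y\rangle-(1+\beta)|Y-\xi|^2-(1-\beta)|\xi|^2.$$

The gradient of $|g|^2/2$ with respect to $\mu$ is $g$. Therefore

$$\dot W/\lambda\le R\langle g,\Delta\rangle+\langle\Pi_S\mu,\ Y+\gamma(\mu-\xi)\rangle-D,$$

where $D:=\gamma|\mu-\xi|^2+|Y-\xi|^2+\frac12|\xi|^2$. The Cauchy–Schwarz inequality gives

$$|Y+\gamma(\mu-\xi)|\le2\sqrt D,\qquad |g|\le|\mu|\le\chi\sqrt{2D},\qquad |Y|^2\le3D.$$

In particular, $W\le(1+\frac38+\frac32)D\le3D$. With $B=2s+\sqrt2\chi R\eta_1+\sqrt{2Rf}$, Young's inequality yields

$$\dot W/\lambda\le-W/6+B^2/2. \tag{18}$$

Thus $\limsup W\le3B^2$. Since $|d|\le s+|g|+|\xi|\le s+2\chi\sqrt W$, we obtain $\|d\|_a\le s+2\sqrt3\chi B$. Using $|e|\le|e^\circ|+\delta_k+|d|$ and letting $\eta_1$ decrease to its lower bound gives (17). ∎

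A *demand rule* generates times $0=t_0<t_1<\cdots$, with gaps bounded below, and a Lipschitz signal $\hat w$. Both $t_{l+1}$ and $\hat w$ on $[t_l,t_{l+1}]$ must be determined by the trajectory on $[0,t_l]$.

**Lemma 2** (*Realizing a demand*). *Fix a safe causal controller, a number $\delta>0$, and a demand rule with $|\hat w|\le M_0$ and $|\dot{\hat w}|\le M_1$. There is a grid voltage such that*

$$\|v_g\|_\infty\le V_r+RM_0+LM_1,\qquad \|w-\hat w\|_a\le\delta.$$

*Moreover, $\rho_h\le\|\hat e\|_a+\delta$ for every locally absolutely continuous $\hat e$ with*

$$\operatorname{dist}\big(\hat w+C\dot{\hat e}+\mathcal L\hat e,\ U\big)\to0. \tag{19}$$

**Proof.** Extend $F$ by zero to negative times. For $\tau_0>0$, set

$$v_g(t)=F(t-\tau_0)-L\dot{\hat w}(t)-R\hat w(t).$$

This defines $v_g$ inductively. If $v_g$ is known on $[0,T]$ with $t_l\le T<t_{l+1}$, causality fixes the trajectory on $[0,T]$. The formula then gives $v_g$ up to $\min\{T+\tau_0,t_{l+1}\}$.

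By (5), $w-\hat w$ equals $\mathcal LF(t)-\mathcal LF(t-\tau_0)$ plus a decaying term. Since $\mathcal LF$ has Lipschitz constant $2V_r/L$, we have $\|w-\hat w\|_a\le2\tau_0V_r/L$.

Now apply $i^*=\Pi_U(\hat w+C\dot{\hat e}+\mathcal L\hat e)$. The difference $e^*-\hat e$ is the response of the stable network (1) to a current of asymptotic size $\|w-\hat w\|_a$. Both claims follow for small $\tau_0$. ∎

Whenever Lemma 2 is used, we write (4) as

$$C\dot e=i_t-\hat w-y,\qquad y:=\mathcal Le+w-\hat w,\qquad \|y\|_a\le\|e\|_a/R+\delta. \tag{20}$$

The next lemma combines the bluff of [10] with the classical recursion for invariant sets [13].

**Lemma 3** (*A guarantee yields an invariant set*). *Let $0<b<\rho$ and $A>E_U(\rho,\infty)$. Let $\mathcal F$ be a nonempty family of pairs $(a_+,a_-)$ of distinct points with $a_\pm+(\rho/R)\mathbb D\subset U$. There is a nonempty compact convex set $S\subset A\mathbb D$ with the following property. For every $X\in S$ and every pair in $\mathcal F$, some $u\in U+(A/R)\mathbb D$ places both points*

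$$X_\pm=X+\frac{2b\,(u-a_\pm)}{|a_+-a_-|} \tag{21}$$

*in $S$. If $U$ and $\mathcal F$ are rotation invariant, $S$ can be taken rotation invariant.*

**Proof.** Let $S_0=A\mathbb D$. Let $S_{n+1}$ consist of those $X\in S_n$ such that, for every pair, some $u\in U+(A/R)\mathbb D$ places both $X_\pm$ in $S_n$. These sets are nested, compact, and convex, and they inherit rotation invariance. If all are nonempty, compactness shows that their intersection has the required property.

Suppose instead that some $S_n$ is empty. Define the *rank* of $X$ as the largest $n$ with $X\in S_n$, and as $-1$ outside $S_0$. Every $X\in S_0$ then has a pair for which, whatever $u\in U+(A/R)\mathbb D$ is chosen, one of $X_\pm$ has smaller rank. Fix a controller that guarantees $\|e\|_a\le A'<A$ whenever $\rho_h\le\rho$.

*The demand rule.* Start from $X_0=e(0)$. At time $t_l$, select the pair associated with $X_l$, or any pair if $X_l\notin S_0$. Let $\bar a_l$ be its midpoint, and set

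$$t_{l+1}=t_l+2Cb/|a_+-a_-|\ \ge\ t_l+Cb/I.$$

At time $t_{l+1}$, let $u_l$ be the mean of $i_t-y$ over the round. Among the two points (21) with $X=X_l$ and $u=u_l$, let $X_{l+1}$ be one of least rank. Let $a(t)$ equal the corresponding $a_\pm$ on $[t_l,t_{l+1})$. On that interval, define

$$G(t)=\int_0^{t_l}a+(t-t_l)\bar a_l,\qquad x(t)=\frac1C\Big(\int_0^ta-G(t)\Big).$$

Then $|x|\le b$, and $G$ on the round is known at time $t_l$.

Extend $a,G,x$ by zero to negative times. Let $\phi$ be a smooth probability density supported in $[0,\tau]$, where $\tau<Cb/I$. Put

$$\hat w=\tfrac{d}{dt}(\phi*G)=\phi*a-C\dot\phi*x.$$

The first expression shows that this is a demand rule. The second bounds $\hat w$ and its derivative.

*The contradiction.* Apply Lemma 2 with $\delta<\min\{\rho-b,(A-A')/R\}$. The signal $\hat e=\phi*x$ satisfies $|\hat e|\le b$. By convexity, for $t\ge\tau$,

$$\hat w+C\dot{\hat e}+\mathcal L\hat e=\phi*a+\mathcal L\hat e\in U.$$

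Hence $\rho_h\le\rho$ and $\|e\|_a\le A'$. By (20), eventually $|y|\le A/R$, and so $u_l\in U+(A/R)\mathbb D$.

Summing (21) and integrating (20) give

$$CX_l=Ce(0)+\int_0^{t_l}(i_t-y)-G(t_l),\qquad Ce(t)=Ce(0)+\int_0^t(i_t-y)-(\phi*G)(t).$$

It follows that $C|e(t_l+\tau)-X_l|\le\tau(2I+A/R)$ for large $l$. Choose $\tau$ at the outset so that this bound is less than $C(A-A')$. Then $X_l\in S_0$ for all large $l$, while its rank decreases in every round. This is impossible. ∎

### B. Proof of Theorem 1

Fix $\rho>\rho_h$ and a pair $(i^*,e^*)$ from Definition 2 with $\|e^*\|_a<\rho$. We prove both estimates with $\rho$ in place of $\rho_h$ and then let $\rho\downarrow\rho_h$.

*The amplitude-independent estimate.* Use Lemma 1 with $(e^\circ,i^\circ)=(e^*,i^*)$ and $\varpi=0$. Put

$$\nu=\tfrac32(\rho+\delta_k),\qquad s_0=(RI\nu^2)^{1/3},\qquad s=\nu+\delta_k+s_0,\qquad S=s\mathbb D.$$

Eventually $|m-\mu|\le\nu$. If $g\ne0$, then $|\mu|>s$, so $|m|\ge\delta_k$ and $\kappa(m)=-Im/|m|$. The angle $\alpha$ between $m$ and $\mu$ is acute, with $\sin\alpha\le\nu/|\mu|$. Hence

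$$\langle g,\kappa(m)-i^*\rangle\le I|g|(1-\cos\alpha)\le\frac{I\nu^2(|\mu|-s)}{|\mu|^2}\le\frac{I\nu^2}{4s}\le\frac{s_0^2}{4R}.$$

With $\eta=0$ and $f=s_0^2/(4R)$, estimate (17) becomes

$$\|e\|_a\le\rho+8\chi(\nu+\delta_k)+10.5\chi s_0+6\chi^2\delta_k.$$

This implies (8).

*The amplitude-dependent estimate.* We construct a comparison signal whose lead output points opposite to its current.

Take $\rho$ with $32C\Lambda\rho\le I^2$. By (5), $\|\dot w\|_a\le2(V+V_r)/L<\Lambda$. Choose a time $T_0$ after which $|\dot w|\le\Lambda$, $|e^*|\le\rho$, and $|\mathcal Le^*|\le\rho/R$. For $t\ge T_0$, define

$$n=\frac{w}{\max\{|w|,I/2\}},\qquad \eta_0=\rho\Big(\frac1R+\frac{2C\Lambda}I\Big),\qquad a=\langle w,n\rangle-I-\eta_0.$$

Then $|n|\le1$ and $|\dot n|\le2\Lambda/I$. Since $\langle w+C\dot e^*+\mathcal Le^*,n\rangle\le I$, we have $a\le-C\frac d{dt}\langle e^*,n\rangle$. Therefore

$$x(t):=\frac1C\max_{T_0\le\tau\le t}\int_\tau^ta\ \in[0,2\rho].$$

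If $|w(t)|<I/2$, then $a\le-I/4$ on $[t-I/(4\Lambda),t]\cap[T_0,\infty)$. Because $2C\rho\le I^2/(16\Lambda)$, this forces $x(t)=0$. There are thus two cases.

- Where $x>0$, we have $|n|=1$ and $C\dot x=a$, so $w-C\dot xn=(I+\eta_0)n$. Set $i^\circ=In$.
- Where $x=0$, we have $\dot x=0$ and $a\le0$, so $|w|\le I+\eta_0$. Set $i^\circ=\Pi_Uw$.

In both cases, $|w-C\dot xn-i^\circ|\le\eta_0$.

Define $m^\circ=-xn$, $\dot\zeta^\circ=\lambda(m^\circ-\zeta^\circ)$, and $e^\circ=m^\circ+\zeta^\circ$, all equal to zero up to $T_0$. Then $m^\circ$ is a lead output of $e^\circ$, with $|e^\circ|\le4\rho$ and $C|\dot\zeta^\circ|\le4\lambda C\rho\le2\rho/R$. The mismatch in Lemma 1 is

$$\varpi=(w-C\dot xn-i^\circ)-Cx\dot n+C\dot\zeta^\circ+\mathcal Le^\circ,$$

so $|\varpi|\le\rho(7/R+6C\Lambda/I)$.

Take $S=\{0\}$, so that $g=m-m^\circ+n_k$. Its three parts satisfy

$$\langle m,\kappa(m)-i^\circ\rangle\le I|m|\big(1-\min\{1,|m|/\delta_k\}\big)\le I\delta_k/4,$$

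$$\langle-m^\circ,\kappa(m)-i^\circ\rangle\le0,\qquad \langle n_k,\kappa(m)-i^\circ\rangle\le2I|n_k|.$$

Lemma 1 applies with $\eta=0$ and $f=4I\delta_k$, and gives (9). ∎

### C. Proof of Theorem 2

*Upper bound.* Take $\lambda=\lambda_0$ and let $k\to\infty$. Estimate (8) gives the upper bound in (12). For $\rho\le RI$, it also gives

$$E_U(\rho,V)\le27\chi_0(RI\rho^2)^{1/3}.$$

For finite $V\ge V_*$, we have $\Lambda\le6V/L$. If $32C\Lambda\rho<I^2$, then (9) bounds $E_U$ by a constant times $V\rho$. Otherwise $V\rho\ge LI^2/(192C)$, and the displayed bound is itself at most a constant times $V\rho$. This defines $c_2$.

*A constant overload.* Fix a controller and $0<\rho'<\rho$. Apply Lemma 2 to $\hat w\equiv I+\rho'/R\le2I$, with $\delta\le\rho-\rho'$. Then $\|v_g\|_\infty\le V_*$. The signal $\hat e\equiv-\rho'$ satisfies (19), so $\rho_h\le\rho$.

By (20), $C\operatorname{Re}\dot e\le-\rho'/R+|y|$. Since $e$ is bounded, it follows that $\|e\|_a\ge\rho'-R\delta$. Hence $E_U(\rho,V)\ge\rho$.

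*An overload with phase steps.* Put

$$A=\min\Big\{\frac{RC(V-V_*)\rho}{128LI},\ \frac{(RI\rho^2)^{1/3}}{19}\Big\}.$$

We show that $E_U(\rho,V)\ge A$ whenever $A\ge2\rho$. It then follows that $E_U\ge\max\{\rho,A/2\}$ in all cases. Treating $V\le2V_*$ and $V>2V_*$ separately gives the lower bound in (10).

Assume $A\ge2\rho$, and set

$$\theta=8\sqrt{A/(RI)},\qquad b=\rho/2,\qquad T=6Cb/(I\theta).$$

Then $A/R=I\theta^2/64$, $\theta A\le b/5$, and $\theta\le1/20$. Let

$$\hat w=I(1+\theta^2/15)\,n,\qquad n=e^{j\psi},\qquad \psi(0)=0.$$

Write $e=(-x+jh)n$ with $x,h$ real. At time $lT$, choose $\sigma_l\in\{\pm1\}$ with $\sigma_lh(lT)\le0$. Set $\dot\psi=5\sigma_l\theta/T$ during the *turn* $[lT,lT+T/5]$, and $\dot\psi=0$ for the rest of the period.

This demand rule satisfies $|\hat w|\le2I$ and

$$|\dot{\hat w}|\le\frac{I^2\theta^2}{Cb}=\frac{128IA}{RC\rho}.$$

Lemma 2, with $\delta\le0.4\rho$, realizes it with $\|v_g\|_\infty\le V$.

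*The hindsight residual is small.* Let $\hat h=\sigma_lb$ during turn $l$, and interpolate linearly between turns. This uses advance knowledge of $\sigma_{l+1}$. Let

$$\dot{\hat x}=b\theta/T-\dot\psi\hat h,\qquad \hat x(0)=0.$$

Then $\hat x$ is $T$-periodic and $|\hat x|\le b\theta$. The signal $\hat e=(-\hat x+j\hat h)n$ satisfies $|\hat e|\le0.6\rho$ and

$$\hat w+C\dot{\hat e}=\big[I(1-\theta^2/10)+jC(\dot{\hat h}-\dot\psi\hat x)\big]n.$$

The imaginary part of the bracket has modulus at most $5I\theta/12$ between turns, and at most $5I\theta^3/6$ during turns. For $\theta\le1/20$,

$$(1-\theta^2/10)^2+(5\theta/12)^2\le(1-\theta^2/80)^2.$$

Also $|\mathcal L\hat e|\le\rho/R\le I\theta^2/128$. Thus (19) holds and $\rho_h\le\rho$.

*The causal error is large.* Suppose that $\|e\|_a<A-R\delta$. Then eventually $|e|\le A$ and $|y|\le I\theta^2/64$.

Write $i_t=(i_\parallel+ji_\perp)n$. The circular limit gives $I-i_\parallel\ge i_\perp^2/(2I)$. By (20),

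$$C\dot x\ge I\theta^2\Big(\frac1{15}-\frac1{64}\Big)+\frac{i_\perp^2}{2I}-C\dot\psi h,\qquad C|\dot h|\le|i_\perp|+\frac{I\theta^2}{64}+C|\dot\psi|A.$$

Measure time $t$ from the start of a turn, where $\sigma_lh\le0$. Young's inequality gives

$$\int_0^{T/5}C\dot\psi h\le\int_0^{T/5}\theta\Big(1-\frac{5t}T\Big)C|\dot h|\,dt\le\int_0^{T/5}\frac{i_\perp^2}{2I}+\frac{I\theta^2T}{30}+\frac{I\theta^3T}{640}+\frac{C\theta^2A}2.$$

The last term is at most $C\theta b/10=I\theta^2T/60$. Over every late period, $Cx$ therefore increases by at least

$$I\theta^2T\Big(\frac1{15}-\frac1{64}-\frac1{30}-\frac1{12800}-\frac1{60}\Big)>0.$$

This contradicts $|x|\le A$. Letting $\delta\to0$ proves $E_U(\rho,V)\ge A$.

*The explicit bound.* Let $\rho<RI$, $0<b<\rho$, and $A>E$. Put $I_1=I-\rho/R$ and $I_2=I+A/R$, and define $\theta\in(0,\pi/2)$ by $\cos\theta=I_1/I_2$. Apply Lemma 3 to all rotations of the pair $I_1e^{\pm j\theta}$. The resulting set is a disk $s\mathbb D$ with $s\le A$.

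Take $X=-s$ and the unrotated pair. Both points (21) have real part at most $-s+b\tan\theta$. Their imaginary parts differ by $2b$, so one of them has modulus at least $b$. Hence

$$b^2\le s^2-\max\{s-b\tan\theta,0\}^2\le2Ab\tan\theta.$$

Letting $b\uparrow\rho$ and $A\downarrow E$ gives (11).

By (10), $E\to0$ and $E/\rho\to\infty$ as $\rho\to0$. Then (11) gives $RI\rho^2\le(8+o(1))E^3$, which is the lower bound in (12). ∎

### D. Proof of Theorem 3

The flat sides of $S$ absorb the uncertainty in $m$. Sets with flat pieces play a similar role in the Skorokhod problem [14].

The polygon $S$ is centrally symmetric, its sides have length $5\nu$, and its exterior angles are at most $\pi/3$. Its radius is at most $\frac52(N+3)\nu\le5N\nu$.

*Nonadjacent vertices of $S$ are at least $7.5\nu$ apart.* Their difference is a sum of at least two consecutive side vectors whose directions span less than $\pi$. All these vectors project positively on the bisector of that span. Two consecutive ones enclose the bisector, at angles that sum to at most $\pi/3$. The cosines of these two angles sum to at least $3/2$.

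*If $\mu\notin S$ and $|m-\mu|\le\nu$, then $\kappa(m)$ minimizes $\langle g,\cdot\rangle$ over $\mathcal P$.* Here $g=\mu-\bar\mu$ with $\bar\mu=\Pi_S\mu$. Let $s_l$ be the nearer endpoint of a side containing $\bar\mu$. Then $s_l$ belongs to the face of $S$ that maximizes $\langle g,\cdot\rangle$, and $|\bar\mu-s_l|\le2.5\nu$.

Let $s_{l'}$ be a vertex outside that face, and put $v=s_{l'}-s_l$. Since $\langle g,v\rangle\le0$,

$$|m-s_{l'}|^2-|m-s_l|^2\ge|v|^2-2\nu|v|-2\langle\bar\mu-s_l,v\rangle.$$

If the two vertices are adjacent, the last inner product is nonpositive, because either $\bar\mu=s_l$ or the two vectors span an obtuse interior angle. The right side is then at least $15\nu^2$. Otherwise it is at least $|v|(|v|-7\nu)\ge3.75\nu^2$.

In both cases $\alpha_{l'}=0$. Thus only vertices of the face carry weight in (13), and their associated points of $\mathcal P$ all minimize $\langle g,\cdot\rangle$.

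*The estimates.* Choose $(i^*,e^*)$ with $\frac32(\|e^*\|_a+\delta_k)<\nu$, and use it in Lemma 1. Eventually $|m-\mu|\le\nu$, so $\langle g,\kappa(m)-i^*\rangle\le\eta|g|$. Estimate (17), with $s=5N\nu$ and $f=0$, gives (14).

For the hexagon, $s_l=5\nu\hat s_l$ with $|\hat s_l|=1$. The weight $\alpha_l$ is positive exactly when

$$\max_{l'}\langle m,\hat s_{l'}\rangle-\langle m,\hat s_l\rangle<\nu/10.$$

This set of indices grows with $\nu$. The same $\kappa$ therefore has the minimizing property for the set $S$ built from any $\nu'\ge\nu$, with tolerance $\nu'$. That set has radius $5\nu'$. Letting $\nu'$ decrease to the maximum in (15) proves (15). ∎

### E. Proof of Theorem 4

*Upper bounds.* In (14), take $\lambda=\lambda_0$, let $k\to\infty$, and then let $\nu\downarrow\frac32\rho$. This gives

$$E_U(\rho,\infty)\le62\chi_0N\rho+5\chi_0^2R\eta. \tag{22}$$

For a polygon, take $\mathcal P=U$ and $\eta=0$.

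For general $U$, choose $M$ boundary points equally spaced in arc length, together with support points for $M$ equally spaced normals. Each resulting arc has length at most $2\pi I/M$ and turns by at most $2\pi/M$. For large $M$, the convex hull of these points is a polygon with $N\le2M$ and $\eta\le4\pi^2I/M^2$. Taking $M=\lceil\rho^{-1/3}\rceil$ in (22) gives $O(\rho^{2/3})$.

*Lower bounds.* Call a unit vector a *regular normal* if it is the only outer unit normal at some boundary point of $U$. An $N$-gon has $N$ regular normals. A closed convex set with interior is the intersection of its supporting half-planes at such points [15, Theorem 18.8]. A nonpolygonal $U$ therefore has infinitely many.

It suffices to show that $M\ge3$ distinct regular normals force $K\ge M/\pi$ for every $K>\liminf_{\rho\to0}E_U(\rho,\infty)/\rho$.

Fix $\alpha\in(0,1)$. For each chosen normal $n$, the boundary is differentiable at the corresponding point. Take a short chord from that point and move its ends slightly inward. This gives distinct interior points $a_\pm$ with

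$$\max_{u\in U}\langle n,u\rangle-\langle n,a_\pm\rangle\le\alpha|a_+-a_-|.$$

Choose $\rho$ with $E_U(\rho,\infty)<A:=K\rho$. Take it so small that all $M$ pairs qualify for Lemma 3 and satisfy $A/R\le\alpha|a_+-a_-|$. Apply that lemma with $b=(1-\alpha)\rho$.

For each $n$, let $X$ minimize $\langle n,\cdot\rangle$ over $S$. The points $X_\pm\in S$ in (21) satisfy

$$|X_+-X_-|=2b,\qquad \langle n,X_\pm-X\rangle\le4\alpha b.$$

The sets $S/\rho$ lie in $K\mathbb D$. By the Blaschke selection theorem, a subsequence converges in the Hausdorff metric as $\alpha\to0$. The limit is convex and has, for each of the $M$ outer normals $-n$, a face of length at least 2.

Two of these faces are not parallel, so the limit has interior and the faces meet only at endpoints. Its perimeter is thus at least $2M$. Being a convex subset of $K\mathbb D$, it has perimeter at most $2\pi K$. Hence $K\ge M/\pi$. ∎

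### F. Proof of Theorem 5

The vector field is locally Lipschitz, and the interpolated limiter takes values in $U$. Hence $i_t\in U$, and $v_c,i_g,e,\dot e$ are bounded. Since $\lambda>0$ at all times, $|\zeta|\le\max\{|\zeta(0)|,\|e\|_\infty/2\}$. The state $z$ grows at most linearly, so the solution is global.

By hypothesis, $\varepsilon$ exceeds the limiting value of an applicable bound among (8), (9), and (14). By continuity, some design with rational parameters satisfies the hypotheses of that bound and makes it smaller than $\varepsilon$.

For this design and the actual demand $w$, construct $e^\circ,m^\circ,n_k,S,W$ as in the corresponding proof, with slack small enough to preserve the strict inequality. The function $W$ is bounded on $\mathbb R_+$. The estimate on $\langle g,\kappa(m)-i^\circ\rangle$ is pointwise in time. Therefore (18) holds on every sufficiently late interval on which this design is in use.

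Consequently, there is a fixed $T_*$ such that $|e|<\varepsilon$ on each such interval after its first $T_*$ time units. By (16), $z$ increases by at most $\Gamma T_*\|e\|_\infty$ over the interval.

If $z$ were unbounded, it would cross intervals $[l^2,l^2+2l]$ assigned to this design for arbitrarily large $l$, which is a contradiction. Hence $z$ is bounded. The function $\max\{|e|-\varepsilon,0\}$ is then integrable and uniformly continuous, so it tends to zero by Barbalat's lemma. ∎

## VII. Conclusions

This paper determined the order of the voltage error that causality adds to a hard current limit, for one inverter on an RL line with unconstrained terminal voltage. In the ranges of Theorem 2, the optimal guarantee under the circular limit is of order $\min\{V\rho,\rho^{2/3}\}$. An amplitude-independent guarantee proportional to the hindsight residual exists exactly for polygonal limits, at a cost proportional to the number of sides (Theorem 4). For disks and polygons, these orders are attainable without knowledge of the line (Theorem 5). The sharp dependence of the constants on the network, and the effect of a modulation limit, remain open.
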